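# Relaxation of non-convex gradient constraints in the class of smooth functions

Claude

*Autonomous unpublished manuscript*

Let Ω be an open subset of $\mathbf R^2$ and $F$ any continuous function on $\Omega\times\mathbf R\times\mathbf R^2$. We prove that a locally Lipschitz function $u$ is a locally uniform limit of smooth functions $u_j$ with $F(x,u_j,Du_j)\le o(1)$ if and only if $F(x,u(x),D\varphi(x))\le0$ whenever $\varphi\in C^1$ and $u-\varphi$ has a local maximum, a local minimum or a mountain pass at $x$. In dimension $n\ge2$ we consider the constraint $H(Du)\le1$, where $H$ is positively homogeneous of degree one, and is positive and $C^2$ away from the origin. We prove that the tests at maxima and minima alone characterize such limits exactly when $D^2H$ has at most one negative eigenvalue at every point. Under this condition, or when $n=2$, we identify the relaxation of the problem of maximizing $\int_\Omega fu\,dx$ over smooth functions, and the limit as $p\to\infty$ of a torsional creep problem with a small second gradient term.

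## 1. Introduction

The subject of this paper is the relaxation of the gradient constraint
$$H(Du(x))\le1\quad\text{in }\Omega\tag{1.1}$$
when the competing functions are required to be smooth. Here Ω is a non-empty open subset of $\mathbf R^n$, $n\ge2$. Throughout, $H$ is continuous, positively homogeneous of degree one and positive away from the origin. It need not be convex.

Ishii and Loreti [11] studied (1.1) in the almost everywhere sense. They showed that, for bounded Ω, the pointwise supremum of its solutions vanishing on $\partial\Omega$ is the viscosity solution of $\widehat H(Du)=1$, where $\widehat H$ is the convex envelope of $H$. More general Hamiltonians are treated in [12]. The functions responsible for this relaxation have gradients that jump across the region $\{H>1\}$. The gradient of a smooth function cannot jump, and we ask what takes the place of convexification.

The question makes sense for every first order inequality
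$$F(x,u(x),Du(x))\le0\quad\text{in }\Omega,\tag{1.2}$$
with $F$ continuous. We call a locally Lipschitz function $u$ *smoothable* for (1.2) if there are $u_j\in C^\infty(\Omega)$ such that $u_j\to u$ and $F(x,u_j,Du_j)_+\to0$, both locally uniformly. When $F$ is convex in the gradient, mollification shows that the smoothable functions are the locally Lipschitz viscosity subsolutions. Without convexity, mollification, partitions of unity, maxima and minima may all destroy smoothability or the constraint. It is not even evident that smoothability is a local property.

Our main result (Theorem 2.2 and Corollary 2.3) answers the question for $n=2$, with no assumption on $F$ beyond continuity. A locally Lipschitz function $u$ is smoothable if and only if
$$F(x,u(x),D\varphi(x))\le0$$
whenever $\varphi\in C^1$ and $u-\varphi$ has a local maximum, a local minimum or a mountain pass at $x$. Thus two further tests must be added to the one that defines viscosity subsolutions [4]. Moreover, one approximating sequence works for all $F$ at once.

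Functions that pass the tests at maxima and minima will be called *two-sided subsolutions*. In the plane they are smoothable whenever the sets $\{\xi\mid F(x,r,\xi)>0\}$ have no bounded component (Theorem 3.1). This covers (1.1), and every inequality $u_t+h(x,t,u,u_x)\le0$ in one space variable with $h$ continuous. In arbitrary dimension, for $H\in C^2(\mathbf R^n\setminus\{0\})$, all two-sided subsolutions of (1.1) are smoothable if and only if $D^2H$ has at most one negative eigenvalue at every point (Theorem 3.2).

These results change the answer to the optimization problem of [11]. Suppose that $n=2$ or that the eigenvalue condition holds, and let $f>0$. On a bounded convex domain, maximizing $\int_\Omega fu\,dx$ over smooth functions selects the viscosity solution of the *non-convex* equation $H(Du)=1$. On the other hand, for every such non-convex $H$ there is a domain on which no single function is optimal for all $f$. The same relaxed problem arises from the torsional creep functional of [11] when a small second gradient term is added.

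For convex Hamiltonians, smooth subsolutions have been studied in depth; see for instance [7]. For a general Lipschitz function, Czarnecki and Rifford [5] construct smooth approximations whose gradients converge graphically to Clarke's generalized gradient, which is convex. Non-convex limits of gradients underlie Warga's derivate containers [20].

The necessity of our tests is essentially known. For maxima and minima see [18, Section 2.5]. Vichery's homological subdifferential [19] gives closely related topological obstructions, and our notion of a pass is modelled on [9, 15]. What is new here, to our knowledge, is sufficiency.

The approximations solve a double obstacle problem between the sup- and inf-convolutions of $u$. Inserting a regular function between such obstacles is an idea familiar from [16, 3]. Harmonic replacement combined with planar topology is used in [13] to approximate homeomorphisms. The observation that a function of the gradient with one direction of concavity can be a subsolution of the linearized equation is used in regularity theory [6, 17].

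Section 2 treats general constraints in the plane, and Section 3 treats two-sided subsolutions. Sections 4 and 5 concern the optimization problem and the asymptotic problem. The obstacle problem is solved in the Appendix.

For $n\ge3$ and a general constraint, we prove only that the three tests are necessary. We do not characterize the smoothable functions in that generality.

## 2. Relaxation of general constraints in the plane

Let $w$ be continuous near $x\in\mathbf R^n$. We call $x$ a *pass* of $w$ if it has a neighborhood $U$ such that every neighborhood of $x$ meets at least two connected components of $U\cap\{w<w(x)\}$.

For $u\in C(\Omega)$, let $D^+u(x)$, $D^-u(x)$ and $D^\times u(x)$ be the sets of vectors $D\varphi(x)$, where $\varphi\in C^1$ and $x$ is, respectively, a local maximum point, a local minimum point or a pass of $u-\varphi$. The first two are the usual super- and subdifferential. We write
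$$D^\pm u(x)=D^+u(x)\cup D^-u(x),\qquad D^*u(x)=D^\pm u(x)\cup D^\times u(x),$$
and denote by $\Gamma(u)$ the closure in $\Omega\times\mathbf R^n$ of $\{(x,\xi)\mid\xi\in D^*u(x)\}$.

We begin with the necessary condition, which holds in every dimension.

**LEMMA 2.1.** *Let $u_j\in C^1(\Omega)$ converge locally uniformly to $u$, and let $(x,\xi)\in\Gamma(u)$. Then the distance from $(x,\xi)$ to the graph of $Du_j$ tends to zero.*

*Proof.* We may assume that $\xi\in D^*u(x)$. Let $\varphi$ be a corresponding test function and set $w=u-\varphi$. Suppose the assertion fails. Passing to a subsequence and mollifying $u_j-\varphi$, we find $\delta>0$ and smooth functions $w_j\to w$ with $|Dw_j|\ge\delta$ in a fixed neighborhood of $x$.

Along the unit speed flows of $\pm Dw_j/|Dw_j|$, the function $w_j$ changes at rate at least $\delta$. In the limit, this shows that $x$ is not a local extremum point of $w$.

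Let $U$ be any neighborhood of $x$. Choose a small $r$ with $\overline B_{2r}(x)\subset U$, and then $r'<r$ with $w<w(x)+\delta r/2$ in $B_{r'}(x)$. Let $y,z\in B_{r'}(x)\cap\{w<w(x)\}$. Move the segment $[y,z]$ by the descending flow of $w_j$ for time $r$. Its image, together with the trajectories of $y$ and $z$, is a path from $y$ to $z$ in $B_{2r}(x)$ on which
$$w\le\max\{w(y),\,w(z),\,w(x)-\delta r/2\}+o(1).$$
For large $j$ this path lies in $U\cap\{w<w(x)\}$. So $x$ is not a pass either, a contradiction. □

Applying the lemma to mollifications, we see that $\Gamma(u)$ is bounded over compact subsets of Ω when $u$ is locally Lipschitz. Our main theorem says that in the plane nothing beyond $\Gamma(u)$ is forced.

**THEOREM 2.2.** *Let $n=2$ and let $u$ be locally Lipschitz in Ω. There are $u_j\in C^\infty(\Omega)$ such that*
$$u_j(x)\to u(x)\quad\text{and}\quad\operatorname{dist}\big((x,Du_j(x)),\Gamma(u)\big)\to0$$
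*locally uniformly in Ω.*

Lemma 2.1, Theorem 2.2 and the continuity of $F$ give at once:

**COROLLARY 2.3.** *Let $n=2$ and let $F$ be continuous. A locally Lipschitz function $u$ is smoothable for (1.2) if and only if $F(x,u(x),\xi)\le0$ for all $x\in\Omega$ and $\xi\in D^*u(x)$. In particular, smoothability is a local property.*

We prepare the proof with two lemmas, both valid in any dimension. The first is proved in the Appendix. "Periodic" means periodic with respect to a cubic lattice, and repeated indices are summed.

**LEMMA 2.4.** *Let $a(\xi)$ be a smooth symmetric matrix function with $I\le a\le\Lambda I$, and let $u$ be periodic and $L$-Lipschitz. There are $v_j\in C^1(\mathbf R^n)$, closed sets $Z_j$ and positive numbers $h_j\to0$ such that:*

(a) *$|v_j-u|\le h_j$ and $|Dv_j|\le L$;*

(b) *if $x\in Z_j$, then $Dv_j(x)\in D^\pm u(y)$ for some $y$ with $|y-x|\le h_j$;*

(c) *outside $Z_j$, the function $v_j$ is smooth and $\operatorname{tr}(a(Dv_j)D^2v_j)=0$.*

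The second is an elementary relative of the non-characteristic deformation lemma of [14].

**LEMMA 2.5.** *Let $U\subset\mathbf R^n$ be open, $g\in C(U)$ and $0\le\psi\in C_c(U)$. Assume that, for each $t\in[0,1]$, no zero of $g-t\psi$ is a local minimum point or a pass of $g-t\psi$. If $y,z\in\{g<0\}$ lie in the same component of $\{g<\psi\}$, then they lie in the same component of $\{g<0\}$.*

*Proof.* Let $E_t=\{g<t\psi\}$, and let $J$ be the set of $t\in[0,1]$ for which $y$ and $z$ lie in the same component of $E_t$. Then $1\in J$, and $J$ is relatively open because paths are compact. It suffices to show that its complement is relatively open.

Let $t\notin J$. By the assumption, each point of $\{g\le t\psi\}$ has a neighborhood that meets exactly one component of $E_t$. This component is a locally constant function of the point. Hence $\{g\le t\psi\}$ is the union of two disjoint sets, closed in $U$, one containing $y$ and the other $z$. Enclose them in disjoint open sets $O_1,O_2\subset U$.

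On the compact set $\operatorname{supp}\psi\setminus(O_1\cup O_2)$ we have $g>t\psi$. Outside $\operatorname{supp}\psi$, the set $E_s$ does not depend on $s$. Thus $E_s\subset O_1\cup O_2$, and so $s\notin J$, for all $s$ near $t$. □

*Proof of Theorem 2.2.* Fix a compact set $Q\subset\Omega$. Choose a periodic Lipschitz function that agrees with $u$ near $Q$, and apply Lemma 2.4 to it with $a=I$. We shall prove that
$$\max_{x\in Q}\operatorname{dist}\big((x,Dv_j(x)),\Gamma(u)\big)\to0.\tag{2.1}$$
Since $v_j\in C^1$, the theorem then follows by mollification and a diagonal argument.

If (2.1) fails, then along a subsequence there are $x_j\to x_0\in Q$ with $Dv_j(x_j)\to\xi$ and $(x_0,\xi)\notin\Gamma(u)$. After translating and subtracting a linear function from $u$ and $v_j$, we may assume that $x_0=0$ and $\xi=0$. We still write $L$ for a common bound on $|Dv_j|$.

Choose $r,\delta>0$ so that the periodic function agrees with $u$ in $B_{6r}\subset\Omega$ and
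$$|\eta|\ge3\delta\quad\text{for all }x\in B_{6r},\ \eta\in D^*u(x).\tag{2.2}$$
By Lemma 2.4, for large $j$,
$$v_j\text{ is harmonic near every point of }B_{5r}\text{ at which }|Dv_j|<3\delta.\tag{2.3}$$

We shall find a saddle point of a tilt of $v_j$. We then show that its valleys are deep enough to be seen by $u$, and obtain a contradiction from Lemma 2.5.

*Step 1: choice of the tilt.* For large $j$ we have $\sup_{B_r}|Dv_j|>\delta$. Otherwise $u$ would be $\delta$-Lipschitz in $B_r$, contradicting (2.2) at a point of differentiability. Since $Dv_j(x_j)\to0$, the range of $|Dv_j|$ on $B_r$ contains $[\delta/2,\delta]$.

Given $\rho_0>0$, call $q\in\mathbf R^2$ *flat* for $v_j$ if there is a disc $B_\rho(x)\subset B_{4r}$, with $\rho\le\rho_0$, on which the oscillation of $z\mapsto v_j(z)-q\cdot z$ is at most $\rho^4$. Such a disc contains a dyadic square of side $\ell\in(\rho/4,\rho/2]$.

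Two flat vectors that lead to the same square differ by at most $2(4\ell)^4/\ell=512\ell^3$. There are at most $Cr^2\ell^{-2}$ squares of side $\ell$ in $B_{4r}$. Summing over dyadic $\ell\le\rho_0$, we find that $\{|q|\mid q\text{ is flat}\}$ has outer measure at most $Cr^2\rho_0$. Fix $\rho_0$, independently of $j$, so that this is less than $\delta/2$.

For each large $j$ there is then a point $x^*\in B_r$ such that $q=Dv_j(x^*)$ is not flat and $|q|\le\delta$. Put
$$w(x)=v_j(x)-v_j(x^*)-q\cdot(x-x^*),\qquad h=h_j,\qquad L'=L+\delta.$$
Then $w(x^*)=0$, $Dw(x^*)=0$ and $|Dw|\le L'$. Moreover,
$$w\text{ is harmonic near every point of }B_{5r}\text{ at which }|Dw|<2\delta,\tag{2.4}$$
$$\operatorname{osc}_{B_\rho(x)}w>\rho^4\quad\text{if }B_\rho(x)\subset B_{4r}\text{ and }\rho\le\rho_0.\tag{2.5}$$

*Step 2: the valleys are deep.* We claim that, for large $j$, every component $S$ of $B_{4r}\cap\{w<0\}$ that meets $B_r$ contains a point where $w<-2h$.

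Define $W=-w$ in $S$ and $W=0$ in $B_{4r}\setminus S$. This function is $L'$-Lipschitz. We first show that there is $\alpha_*\in(0,1)$, independent of $j$, with the following property. If $x\in S\cap B_{2r}$ and $\alpha=W(x)\le\alpha_*$, then there is $x'\in S$ such that
$$|x'-x|\le5\alpha^{1/4},\qquad W(x')\ge\alpha+\alpha^{9/8}.\tag{2.6}$$

Set $\rho=(2\alpha)^{1/4}$ and $s=\alpha/(2L')$. We choose $\alpha_*$ so small that, for all $\alpha\le\alpha_*$,
$$s<\rho<\min\{\rho_0,r/2\},\qquad\frac{L'}{\log(\rho/s)}<\delta,\qquad\frac1{2\log(\rho/s)}\ge\alpha^{1/8}.$$

If $B_\rho(x)\subset S$, then (2.5) gives a point of this disc where $W>2\alpha$, and (2.6) holds.

Otherwise choose $y\in B_\rho(x)\setminus S$. Then $W\le\alpha/2$ on $\overline B_s(y)$, so $x$ belongs to the annulus $N=\{z\mid s<|z-y|<e\rho\}$. The function
$$\phi(z)=\frac\alpha2+\frac\alpha2\,\frac{\log(|z-y|/s)}{\log(\rho/s)}$$
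is positive and harmonic in $N$, and satisfies $|D\phi|<\delta$ there. Also $W\le\phi$ on the inner circle, and $W(x)>\phi(x)$.

Suppose that $W\le\phi$ on the outer circle too. Then $W-\phi$ has a positive maximum in $N$. Every maximum point lies in $S$ and satisfies $|Dw|=|D\phi|<\delta$. By (2.4), $W-\phi$ is harmonic, and hence constant, near each such point. It is therefore a positive constant in the connected set $N$, contrary to its boundary values.

So there is a point $x'$ on the outer circle with
$$W(x')>\phi(x')=\alpha+\frac{\alpha}{2\log(\rho/s)}.$$
Since $|x'-x|<4\rho$, this proves (2.6).

Now take $j$ so large that $2h\le\alpha_*$. Start from a point of $S\cap B_r$, and iterate (2.6) as long as the successive values $\alpha_k$ of $W$ are at most $2h$. The inequality $(1+t)^{1/8}\ge1+t/12$ for $t\in[0,1]$ gives
$$\alpha_k^{1/4}\le12\big(\alpha_{k+1}^{1/8}-\alpha_k^{1/8}\big).$$
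Summing this over all steps but the last, and estimating the last directly, we see that the total distance travelled never exceeds $65(2h)^{1/8}$. For large $j$ this is less than $r$, so the iteration stays in $B_{2r}$. Each step increases $W$ by at least $\alpha_0^{9/8}$. After finitely many steps we reach a point where $W>2h$, which proves the claim.

*Step 3: the contradiction.* By (2.4) and (2.5), $w$ is harmonic and non-constant near its critical point $x^*$. In complex notation,
$$w(x^*+z)=\operatorname{Re}(cz^k)+O(|z|^{k+1}),\qquad c\ne0,\quad k\ge2.$$
Take two short segments $\sigma_1,\sigma_2$ issuing from $x^*$, in two different directions that minimize $\operatorname{Re}(cz^k)$ on the unit circle. Then $w<0$ on $\sigma_i\setminus\{x^*\}$. Each of the two angles between the segments contains points arbitrarily near $x^*$ where $w>0$.

Let $S_i$ be the component of $B_{4r}\cap\{w<0\}$ that contains $\sigma_i\setminus\{x^*\}$. Step 2 provides $y_i\in S_i$ with $w(y_i)<-2h$. In $U=B_{5r}$ define
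$$g(x)=u(x)-v_j(x^*)-q\cdot(x-x^*)+h,$$
so that $w\le g\le w+2h$. Choose $0\le\psi\in C_c^\infty(U)$ with $\psi=3h$ in $B_{4r}$ and $|D\psi|\le Ch/r$.

We have $g(y_i)<0$, and $g<\psi$ on the connected set $S_1\cup\{x^*\}\cup S_2$. For large $j$ and $t\in[0,1]$, the function $g-t\psi$ has the form $u-\varphi$ with $|D\varphi|<3\delta$. By (2.2) it has no local minimum point and no pass. Lemma 2.5 shows that $y_1$ and $y_2$ can be joined in $U\cap\{g<0\}$, and hence in $U\cap\{w<0\}$.

Consequently the outer ends of $\sigma_1$ and $\sigma_2$ are joined by a polygonal path in $U\cap\{w<0\}$. From this path and the two segments we extract a simple closed polygon that coincides with $\sigma_1\cup\sigma_2$ near $x^*$. We have $w\le0$ on the polygon. Its interior lies in $U$ and contains one of the two angles near $x^*$.

Thus $w$ has a positive maximum in the interior of the polygon. By (2.4) it is constant near each maximum point, and hence throughout the interior. This contradicts the boundary values, and (2.1) is proved. □

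The following example shows that passes cannot be left out. Let $a,b\in\mathbf R^n$ be linearly independent, and let
$$u(x)=\xi\cdot x+|a\cdot x|-|b\cdot x|.\tag{2.7}$$
The set $D^\pm u(x)$ is empty where $a\cdot x=b\cdot x=0$. Elsewhere it is contained in the relative boundary of the parallelogram
$$P=\{\xi+sa+tb\mid|s|,|t|\le1\}.$$
However, the origin is a pass of $u-\xi\cdot x$, so the center $\xi$ of $P$ belongs to $D^\times u(0)$. If a constraint admits the relative boundary of $P$ and excludes its center, then $u$ passes the first two tests and is not smoothable.

## 3. Two-sided subsolutions

A locally Lipschitz function $u$ is a *two-sided subsolution* of (1.2) if
$$F(x,u(x),\xi)\le0\quad\text{for all }x\in\Omega,\ \xi\in D^\pm u(x).$$
For (1.1) we take $F=H-1$. We now ask when this simpler condition implies smoothability.

**THEOREM 3.1.** *Let $n=2$ and let $F$ be continuous. Assume that, for each $(x,r)$, the set $\{\xi\mid F(x,r,\xi)>0\}$ has no bounded component. Then a locally Lipschitz function is smoothable for (1.2) if and only if it is a two-sided subsolution.*

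**THEOREM 3.2.** *Let $n\ge2$ and $H\in C^2(\mathbf R^n\setminus\{0\})$. The following are equivalent.*

(a) *Every two-sided subsolution of (1.1) in Ω is smoothable.*

(b) *For every $\xi\ne0$, the matrix $D^2H(\xi)$ has at most one negative eigenvalue, counted with multiplicity.*

Both theorems rest on the next proposition, in which the elliptic operator of Lemma 2.4 is adapted to the constraint.

**PROPOSITION 3.3.** *Let $G\in C(\mathbf R^n)$ be of class $C^2$ near $\{G\ge0\}$. Assume that $D^2G$ has at least $n-1$ positive eigenvalues at each point of $\{G\ge0\}$. Then every two-sided subsolution of $G(Du)\le0$ is smoothable.*

*Proof.* It suffices to approximate $u$ by $C^1$ functions on compact subsets of a given open set $U\Subset\Omega$. We may assume that $u$ is periodic, $L$-Lipschitz, and a two-sided subsolution near $\overline U$.

Let $E=\{\xi\mid|\xi|\le L,\ G(\xi)\ge0\}$. Mollify $G$ and subtract a small constant. This gives a smooth function that is at most $G$ on $\overline B_L$, is as close to $G$ there as we wish, and satisfies the eigenvalue condition on $E$. We may therefore assume that $G$ is smooth.

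*Step 1: choice of the operator.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D^2G$. Choose $c,C_0>0$ with $\lambda_2\ge2c$ and $\lambda_1\ge-C_0$ on $E$. Let $\theta:\mathbf R\to[1,\Lambda]$ be smooth, equal to $\Lambda$ on $(-\infty,c]$ and to $1$ on $[2c,\infty)$. Define the smooth matrix function
$$a(\xi)=\theta(D^2G(\xi))$$
by functional calculus. We claim that, for $\Lambda$ large,
$$\operatorname{tr}(aM\,D^2G\,M)\ge c|M|^2\quad\text{if }\xi\in E,\ M=M^T,\ \operatorname{tr}(aM)=0.\tag{3.1}$$

In an eigenbasis of $D^2G$, the left side is $\sum_{i,k}\theta(\lambda_i)\lambda_kM_{ik}^2$. If $\lambda_1\ge c$, then (3.1) is clear. Otherwise $a=\operatorname{diag}(\Lambda,1,\dots,1)$, and the sum is at least
$$2c\sum_{i,k\ge2}M_{ik}^2+(2c\Lambda-C_0)\sum_{k\ge2}M_{1k}^2-C_0\Lambda M_{11}^2.$$
The trace condition gives $M_{11}^2\le n\Lambda^{-2}\sum_{k\ge2}M_{kk}^2$, and (3.1) follows.

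*Step 2: a subsolution.* Let $v=v_j$ be given by Lemma 2.4 for this $a$, and put $g=G(Dv)$. For large $j$, the open set $U\cap\{g>0\}$ does not meet $Z_j$. Differentiating the equation there, we get
$$a^{ik}g_{ik}=\operatorname{tr}(a\,D^2v\,D^2G\,D^2v)-a^{ik}_{\xi_l}v_{ik}g_l.$$
By (3.1), with constants independent of $j$,
$$\operatorname{div}(a(Dv)Dg)\ge c|D^2v|^2-C|D^2v||Dg|\ge\frac c2|D^2v|^2-\kappa|Dg|^2,$$
where we may take $\kappa\ge1$. Since $a\ge I$, the uniformly bounded functions $z_j=e^{\kappa g}-1$ satisfy
$$\operatorname{div}(a(Dv_j)Dz_j)\ge\frac c2|D^2v_j|^2\quad\text{in }U\cap\{z_j>0\}.\tag{3.2}$$

For each $t>0$, the function $(z_j-t)_+$ is therefore a locally Lipschitz weak subsolution in $U$. Apply the local maximum estimate [8, Theorem 8.17] and let $t\to0$. We obtain
$$\sup_Q\,(z_j)_+\le C_Q\|(z_j)_+\|_{L^2(U)}\quad\text{for compact }Q\subset U.\tag{3.3}$$
Testing (3.2) with $\zeta^2(z_j-t)_+$, where $\zeta\in C_c^\infty(U)$, and letting $t\to0$, we also obtain
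$$\int_U\zeta^2(z_j)_+|D^2v_j|^2\,dx\le C_\zeta.\tag{3.4}$$

*Step 3: passage to the limit.* Let $0\le\Theta\in C_c^\infty(\{G>0\})$. By (3.4), the functions $\Theta(Dv_j)$ and $\Theta(Dv_j)Dv_j$ are bounded in $W^{1,2}_{\rm loc}(U)$. Every subsequence thus has a further subsequence along which both converge almost everywhere.

On the set where $\lim\Theta(Dv_j)>0$, the gradients $Dv_j$ themselves converge almost everywhere. Their limit must be the weak limit $Du$, so $\Theta(Du)>0$ almost everywhere on this set. Since $G(Du)\le0$ almost everywhere, the set is null.

It follows that $\Theta(Dv_j)\to0$ in measure for each such $\Theta$. Hence $(z_j)_+\to0$ in $L^2(U)$. By (3.3), $G(Dv_j)_+\to0$ locally uniformly in $U$. □

*Proof of Theorem 3.1.* By Corollary 2.3, it suffices to prove the following: if $u$ is a two-sided subsolution and $F(x_0,u(x_0),\xi_0)>0$, then $\xi_0\notin D^\times u(x_0)$.

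Let $L$ be a Lipschitz constant for $u$ near $x_0$. The compact set
$$K=\{\xi\mid|\xi|\le L,\ F(x_0,u(x_0),\xi)\le0\}\subset\mathbf C$$
has connected complement, and so does $K\cup\{\xi_0\}$. By Runge's theorem there is a complex polynomial $R$ with $|R|<1/2$ on $K$ and $|R(\xi_0)|>1$. For small $\eta>0$, the function
$$G(\xi)=|R(\xi)|^2+\eta|\xi|^2-1$$
is negative on $K$ and positive at $\xi_0$. Since $\Delta G>0$, its Hessian has a positive eigenvalue everywhere.

By continuity and compactness, $u$ is a two-sided subsolution of $G(Du)\le0$ near $x_0$. Proposition 3.3 and Lemma 2.1 give $G\le0$ on $D^\times u(x_0)$, which excludes $\xi_0$. □

*Proof of Theorem 3.2.* Assume (b). Let $R_0=\max\{|\xi|\mid H(\xi)\le1\}$. For $\eta>0$ set
$$H_\eta(\xi)=H(\xi)+\eta|\xi|,\qquad G=H_\eta^2-(1+\eta R_0)^2.$$
Then $G\le0$ on $\{H\le1\}$ and $G(0)<0$. For $\xi\ne0$,
$$D^2G=2H_\eta\big(D^2H+\eta D^2|\xi|\big)+2DH_\eta\otimes DH_\eta.$$

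There is a subspace of dimension $n-1$ on which $D^2H(\xi)\ge0$. On this subspace $D^2G(\xi)$ is positive definite, because the form $D^2|\xi|$ is positive off the line $\mathbf R\xi$, while $DH_\eta\cdot\xi>0$. Proposition 3.3 gives smooth approximations with $H(Du_j)\le1+\eta R_0+o(1)$. Letting $\eta\to0$, we obtain (a).

Conversely, suppose that $D^2H(\xi)$ is negative definite on a two-dimensional subspace $N$, where $H(\xi)=1$. Since $D^2H(\xi)\xi=0$, we may project $N$ along $\xi$ and assume that it is orthogonal to $DH(\xi)$. The restriction of $H$ to $\xi+N$ then has a strict local maximum at $\xi$.

For small independent $a,b\in N$, we have $H<1$ on the relative boundary of the parallelogram $P$ of example (2.7). Multiply $\xi,a,b$ by a number slightly larger than one. Then (2.7), translated to a point of Ω, is a two-sided subsolution that is not smoothable. □

## 4. The optimization problem for smooth functions

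In this section and the next, Ω is bounded, $f\in C(\overline\Omega)$ is positive on $\overline\Omega$, and we assume:

**(A)** Either $n=2$, or $H\in C^2(\mathbf R^n\setminus\{0\})$ satisfies condition (b) of Theorem 3.2.

We consider the problem
$$j_s=\sup_{u\in\mathcal S}\int_\Omega fu\,dx,\qquad\mathcal S=\{u\in C_c^\infty(\Omega)\mid H(Du)\le1\}.\tag{4.1}$$
Let $\mathcal T$ be the set of two-sided subsolutions $u\in C(\overline\Omega)$ of (1.1) that vanish on $\partial\Omega$.

Let $d_H$ and $d$ be the viscosity solutions of $H(Du)=1$ and $\widehat H(Du)=1$ with zero boundary values. They exist, and both equations obey the comparison principle; see [10] and [11, Lemma 2.1 and the remark after it]. By [11, Theorem 2.2], $\int_\Omega fd\,dx$ is the value of the corresponding problem for Lipschitz functions with an almost everywhere constraint.

**THEOREM 4.1.** *Assume (A).*

(a) *The set $\mathcal T$ is compact in $C(\overline\Omega)$ and is the closure of $\mathcal S$. Hence*
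$$j_s=\max_{u\in\mathcal T}\int_\Omega fu\,dx.\tag{4.2}$$

(b) *We have $j_s\le\int_\Omega fd_H\,dx\le\int_\Omega fd\,dx$. The first inequality is an equality if and only if $H=1$ on $D^-d_H(x)$ for all $x\in\Omega$.*

(c) *If Ω is convex, then $d_H$ is the unique maximizer in (4.2).*

(d) *If Ω is of class $C^1$ and $H$ is not convex, then the second inequality in (b) is strict.*

The condition in (b) is the one that Barron and Jensen [2] used to define solutions for convex Hamiltonians.

*Proof.* (a) The closure of $\mathcal S$ is compact by the Ascoli–Arzelà theorem, and lies in $\mathcal T$ by Lemma 2.1.

Let $u\in\mathcal T$ and $\eta>0$. Theorem 3.1 or 3.2 provides smooth $u_j\to u$ with $H(Du_j)\le1+o(1)$ locally uniformly. Choose a smooth $\theta$ with $0\le\theta'\le1$, $\theta=0$ on $[-2\eta,2\eta]$ and $|\theta(t)-t|\le3\eta$.

The set $U=\{|u|>\eta\}$ is relatively compact in Ω, and $\theta(u_j)$ vanishes near $\partial U$ for large $j$. The function equal to $\theta(u_j)/(1+\eta)$ in $U$ and to zero elsewhere then belongs to $\mathcal S$ for large $j$. It differs from $u$ by $O(\eta)$.

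(b) Comparison gives $u\le d_H\le d$ for all $u\in\mathcal T$. Since $f>0$, the first inequality is an equality exactly when $d_H\in\mathcal T$. As $d_H$ is a viscosity solution, this is the stated condition.

(c) We use the envelope argument of [1]. Let $V$ be the concave envelope of $d_H$ on $\overline\Omega$. Since $d_H\le C\operatorname{dist}(\cdot,\partial\Omega)$ and the right side is concave, $V$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

Let $x\in\Omega$ and $\xi\in D^+V(x)$. Write $(x,V(x))$ as a convex combination, with positive weights, of points $(x_i,d_H(x_i))$. The supporting plane of $V$ with slope $\xi$ touches $d_H$ at every $x_i$. Since $V(x)>0$, one of these points lies in Ω, and so $H(\xi)\le1$.

Thus $V$ is a viscosity subsolution, and $V=d_H$ by comparison. A concave function is differentiable wherever its subdifferential is non-empty. Hence $d_H\in\mathcal T$, and it is the largest element of $\mathcal T$.

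(d) Choose $\nu$ with $H(\nu)>\widehat H(\nu)$, and a point $y\in\partial\Omega$ that minimizes $\nu\cdot y$. By [11, Lemma 2.1(d)],
$$d(x)=\min_{z\in\partial\Omega}\ \max_{H(\xi)\le1}\xi\cdot(x-z).$$
It follows that $d(y+tx)/t\to\nu\cdot x/\widehat H(\nu)$ as $t\to0+$, locally uniformly in $\{\nu\cdot x>0\}$. If $d=d_H$, this limit is a viscosity subsolution of (1.1), contrary to the choice of $\nu$. □

The next example shows that, for every non-convex $H$, the set $\mathcal T$ may have no largest element.

Choose $\xi_+,\xi_-$ with $H(\xi_\pm)=1$ and $H>1$ on the open segment between them. These vectors are linearly independent. Put
$$m(x)=\max\{\xi_+\cdot x,\ \xi_-\cdot x\},\qquad\Omega=B_1\cap\{m>0\}.$$
The function $m$ is a viscosity supersolution of $H(Du)=1$, so every element of $\mathcal T$ is at most $m$.

Let $\chi\in C_c^\infty(B_1)$ take values in $[0,1]$ and equal one near the origin. For $\lambda\in(0,1)$ and small $\kappa>0$, the two functions
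$$\lambda\chi(x)\min\{(\xi_\pm\cdot x)_+,\kappa\}$$
belong to $\mathcal T$. Indeed, smoothing the truncation gives functions in $C_c^\infty(\Omega)$ whose gradients lie within $O(\kappa)$ of the segment $[0,\lambda\xi_\pm]$.

A largest element $V$ of $\mathcal T$ would therefore satisfy $V(tx)/t\to m(x)$ in $\{m>0\}$ as $t\to0+$. By stability, $m$ would be a two-sided subsolution there. This is false, since $D^-m=[\xi_-,\xi_+]$ where $\xi_+\cdot x=\xi_-\cdot x>0$.

On this domain, then, $j_s<\int_\Omega fd_H\,dx$ for every $f$, and no function is a maximizer in (4.2) for all $f$.

## 5. An asymptotic problem

For $p\ge2n$ and $u\in W_0^{2,p}(\Omega)$, set
$$I_p(u)=\int_\Omega\Big[\frac1pH(Du)^p+\frac1p\big(\varepsilon_p|D^2u|\big)^p-fu\Big]dx,$$
where
$$\varepsilon_p>0,\qquad\varepsilon_p\to0,\qquad\varepsilon_p^{1/p}\to1\quad\text{as }p\to\infty.\tag{5.1}$$
Any negative power of $p$ satisfies (5.1). The direct method gives a minimizer $u_p$, because weak convergence in $W_0^{2,p}(\Omega)$ implies uniform convergence of the gradients.

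Without the second gradient term, quasi-minimizers converge to $d$ by [11, Theorem 3.1]. With that term, the limit problem is (4.2).

**THEOREM 5.1.** *Assume (A) and (5.1). As $p\to\infty$, we have $I_p(u_p)\to-j_s$, and the distance in $C(\overline\Omega)$ from $u_p$ to the set of maximizers in (4.2) tends to zero. If Ω is convex, then $u_p\to d_H$ uniformly.*

*Proof.* Let
$$N_p=\big(\|H(Du_p)\|_{L^p}^p+\|\varepsilon_pD^2u_p\|_{L^p}^p\big)^{1/p}.$$
Since $I_p(u_p)\le0$, the Poincaré and Hölder inequalities give $N_p^p\le CpN_p$. Hence $N_p\le1+o(1)$.

Extend $u_p$ by zero. We have $\|D^2u_p\|_{L^{2n}}\le C/\varepsilon_p$, so Morrey's inequality yields
$$|Du_p(x)-Du_p(y)|\le C\varepsilon_p^{-1}|x-y|^{1/2}.$$
On a ball $B$ of radius $\varepsilon_p^4$, the oscillation of $Du_p$ is therefore at most $C\varepsilon_p$. The ball contains a point where $H(Du_p)\le N_p|B|^{-1/p}$, and this bound is at most $1+o(1)$ by (5.1). Consequently
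$$m_p:=\max\{1,\ \sup H(Du_p)\}\to1.$$

Since $u_p/m_p$ is of class $C^1$ and vanishes on $\partial\Omega$, it belongs to $\mathcal T$. Thus
$$I_p(u_p)\ge-\int_\Omega fu_p\,dx\ge-m_pj_s.$$
On the other hand, for each $\varphi\in\mathcal S$,
$$I_p(u_p)\le I_p(\varphi)\to-\int_\Omega f\varphi\,dx.$$
It follows that $I_p(u_p)\to-j_s$ and $\int_\Omega fu_p\,dx\to j_s$. The remaining assertions follow from (a) and (c) of Theorem 4.1. □

## Appendix

We prove Lemma 2.4 by the standard penalization method.

*Proof of Lemma 2.4.* We work on the torus and may assume that $L>0$. For $\tau>0$ define
$$\psi_+(x)=\min_{y\in\mathbf R^n}\Big\{u(y)+\frac{|x-y|^2}{2\tau}\Big\}+L^2\tau,$$
$$\psi_-(x)=\max_{y\in\mathbf R^n}\Big\{u(y)-\frac{|x-y|^2}{2\tau}\Big\}-L^2\tau.$$
These functions are periodic and $L$-Lipschitz, and
$$u-L^2\tau\le\psi_-<u<\psi_+\le u+L^2\tau.$$

Suppose that $v\in C^1$ and $v-\psi_+$ has a maximum at $x$. If $y$ attains the minimum in $\psi_+(x)$, then
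$$Dv(x)=\frac{x-y}\tau\in D^-u(y),\qquad|x-y|\le L\tau.\tag{A.1}$$
If $v\in C^2$, then also $D^2v(x)\le I/\tau$. The symmetric statements, with $D^+u(y)$, hold at a minimum of $v-\psi_-$.

For $\varepsilon\in(0,1)$ and $\sigma\in[0,1]$, consider
$$a^{ik}(Dv)v_{ik}=\varepsilon v+\frac\sigma\varepsilon\big[(v-\psi_+)_+-(\psi_--v)_+\big].\tag{A.2}$$
Periodic $C^2$ solutions satisfy the following estimates, uniformly in $\varepsilon$ and $\sigma$.

First, the maximum principle gives $|v|\le\max\|\psi_\pm\|_\infty$.

Second, $|Dv|\le L$. Otherwise, for some $y$, the function $v(x)-v(x+y)-L|y|$ has a positive maximum at a point $x$. There $Dv(x)=Dv(x+y)$, so the left side of (A.2) is no larger at $x$ than at $x+y$. The right side is strictly larger, because $\psi_\pm$ are $L$-Lipschitz. This is a contradiction.

Third, evaluate (A.2) at a positive maximum of $v-\psi_+$ or of $\psi_--v$. The bounds on $D^2v$ at such points show that the right side of (A.2) is bounded everywhere by a constant $C_\tau$.

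With these bounds, the Ladyzhenskaya–Ural'tseva estimate [8, Theorem 13.6] gives $\|v\|_{C^{1,\alpha}}\le C'_\tau$ for some $\alpha\in(0,1)$ independent of $\varepsilon$ and $\sigma$.

For $z\in C^{1,\alpha}$, let $Tz$ be the periodic solution of the linear equation
$$a^{ik}(Dz)v_{ik}-\varepsilon v=\varepsilon^{-1}\big[(z-\psi_+)_+-(\psi_--z)_+\big].$$
By Schauder theory, $T$ is continuous and compact on $C^{1,\alpha}$. The equation $v=\sigma Tv$ is (A.2). The Leray–Schauder theorem [8, Theorem 11.3] therefore gives a solution for $\sigma=1$.

Let $\varepsilon\to0$ along a subsequence. The solutions converge in $C^1$ to a function $v$ with $|Dv|\le L$, and the third estimate shows that $\psi_-\le v\le\psi_+$. Set
$$Z=\{v=\psi_-\}\cup\{v=\psi_+\}.$$
Outside $Z$, the interior Schauder estimates show that $v$ is a smooth solution of $a^{ik}(Dv)v_{ik}=0$. On $Z$, (A.1) or its counterpart applies. Taking $\tau=1/j$ and $h_j=(L+L^2)/j$ completes the proof. □

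## References

1. O. Alvarez, J.-M. Lasry and P.-L. Lions, Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* **76** (1997), 265–288.
2. E. N. Barron and R. Jensen, Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations* **15** (1990), 1713–1742.
3. P. Bernard, Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova* **124** (2010), 221–229.
4. M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc. (N.S.)* **27** (1992), 1–67.
5. M.-O. Czarnecki and L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients. *Trans. Amer. Math. Soc.* **358** (2006), 4467–4520.
6. D. De Silva and O. Savin, Minimizers of convex functionals arising in random surfaces. *Duke Math. J.* **151** (2010), 487–532.
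7. A. Fathi and A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Invent. Math.* **155** (2004), 363–388.
8. D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order* (second edition). Springer, Berlin, 1983.
9. H. Hofer, A geometric description of the neighbourhood of a critical point given by the mountain-pass theorem. *J. London Math. Soc. (2)* **31** (1985), 566–570.
10. H. Ishii, A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type. *Proc. Amer. Math. Soc.* **100** (1987), 247–251.
11. H. Ishii and P. Loreti, Relaxation in an $L^\infty$-optimization problem. *Proc. Roy. Soc. Edinburgh Sect. A* **133** (2003), 599–615.
12. H. Ishii and P. Loreti, Relaxation of Hamilton–Jacobi equations. *Arch. Ration. Mech. Anal.* **169** (2003), 265–304.
13. T. Iwaniec, L. V. Kovalev and J. Onninen, Diffeomorphic approximation of Sobolev homeomorphisms. *Arch. Ration. Mech. Anal.* **201** (2011), 1047–1067.
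14. M. Kashiwara and P. Schapira, *Sheaves on manifolds*. Springer, Berlin, 1990.
15. G. Katriel, Mountain pass theorems and global homeomorphism theorems. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **11** (1994), 189–209.
16. J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces. *Israel J. Math.* **55** (1986), 257–266.
17. C. Mooney, Hilbert's 19th problem revisited. *Boll. Unione Mat. Ital.* **15** (2022), 483–501.
18. B. S. Mordukhovich, *Variational analysis and generalized differentiation I*. Springer, Berlin, 2006.
19. N. Vichery, Homological differential calculus. Preprint, arXiv:1310.4845.
20. J. Warga, Derivate containers, inverse functions, and controllability. *Calculus of variations and control theory*, pp. 13–45, Academic Press, New York, 1976.
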